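# Annotator Reuse and the Distribution of Subjective Measurements: Identification and Inference at Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $m$ binary labels per document from fresh annotators, the data depend on only $m$ moments of the distribution of document-level mean judgments. The share of documents that a majority would flag is then, in general, only partially identified. We show that annotator reuse can remove this limit. We work in the nonparametric model of Jiang (2026), with equal sampling probabilities and uniform allocation. Using four labels per document and two documents per annotator, we construct a confidence set for the whole distribution that is valid in finite samples for every corpus and reference population. For randomly drawn corpora, it shrinks to a point whenever annotator heterogeneity satisfies a completeness condition. These numbers are sharp. Over complete populations, consistent estimation requires exactly three labels, valid shrinking confidence sets require exactly four, and neither is possible without reuse. For complete populations of finite rank, $B$ labels give intervals of length $O_p(B^{-1/2})$ for the share above any cutoff that is not an atom. In a logit model with continuous document effects, no valid set shrinks faster than $1/\log B$. Finally, for a population with weakly polarized annotators, a ring allocation succeeds where uniform allocation with the same depth and workload fails.

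# 1 Introduction

Empirical work often asks how a subjective feature is spread over a corpus. A platform may want the share of comments that most readers would find toxic. A researcher may want the share of contested articles in each of two newspapers. Jiang (2026) gives such questions a precise meaning by measuring document $j$ through the mean response $\mu_j$ of a reference population. Each sampled document receives a bounded number $m$ of labels (the depth), each annotator labels at most $K$ documents (the workload), and the two are matched at random. That paper develops inference for weighted averages of $\mu_j$ and of two-response measurements such as $\mu_j^2$. Annotator reuse enters it as a source of variance. The questions above concern the distribution of $\mu_j$ and lie outside this class of targets.

There is a familiar reason to think them out of reach. With fresh annotators, binary labels form a binomial mixture, which reveals only $m$ moments (Tian et al., 2017; Vinayak et al., 2019; Kline and Walters, 2021; Liu, 2026). The loss can be large. Suppose $\mu_j$ is uniform on $[0,1]$, so that half of the documents have $\mu_j>1/2$. The three-point Gaussian quadrature law has the same first five moments but puts only 28% of its mass above $1/2$. Lin et al. (2026) determine the minimax error for such shares under a margin condition. At fixed depth it stays bounded away from zero however many documents are labeled.

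This paper asks whether reuse changes that conclusion, and shows that it does. An annotator who labels two documents links them, and successive links form a chain. The expected product of labels along a chain applies two operations in turn. One is multiplication by $\mu$. The other is an averaging operator determined by annotator heterogeneity. When this heterogeneity is rich enough, a polynomial in the second operator approximates the identity. We can then carry a function from one document to the next and multiply it by $\mu$ at each stop, so that the length of the chain takes the place of depth.

This construction uses three labels per document: one to arrive, one to leave, and one to multiply. It gives a consistent estimator of the whole distribution under a completeness condition (Theorem 1). The condition holds for threshold annotators and for the random-coefficients logit used in Jiang's simulations.

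Our main result is that a fourth label makes it unnecessary to assume completeness. With four labels, the squared error made at each step is itself estimable. We obtain a confidence set that is valid for every corpus and reference population, and that shrinks to a point when the population is complete (Theorem 2). With three labels no such set exists, even if coverage is required only at complete populations. With two labels, or without reuse, completeness does not even give identification (Theorem 4). Beyond complete populations the matching also matters. We give a population for which a ring allocation recovers the distribution and uniform allocation does not (Theorem 5).

The closest antecedent of the three-versus-four distinction is Vandermeulen and Scott (2019). They show that a finite mixture with linearly independent components is identified among mixtures of no larger order from three draws per group, and among all finite mixtures from four. For a binary outcome, linear independence allows at most two components. Hu and Schennach (2008) identify continuous latent variables from three measurements under completeness, which requires measurements as rich as the latent variable. Here each measurement is one bit, the annotator's type is unobserved, and the latent distribution may be continuous.

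Assembling a rich measurement from neighboring observations goes back at least to the treatment of hidden Markov models by Allman et al. (2009). For block models with binary edges, Allman et al. (2011), Bickel et al. (2011), and Gunderson et al. (2024) use subgraphs whose degrees grow with the number of types. Jochmans (2024) treats finitely many types under a rank condition. Our chain moments are weighted counts of the trees known as caterpillars, whose operator description is standard (Grohe et al., 2021; Lu and Li, 2026). To our knowledge, recovery of an arbitrary latent distribution at bounded depth and workload, and assumption-free confidence sets for it, are new.

Sections 2 and 3 give the model and design. Section 4 develops estimation and inference. Section 5 shows that the depths and workloads cannot be reduced, and Section 6 studies the allocation. Section 7 concludes. The longer proofs are in the appendix.

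# 2 Model

## 2.1 Annotation outcomes

Document $j\le J$ has a latent type $w_j$ in a standard Borel space. We impose the following assumption, which is Jiang's (M1)–(M3) for binary responses.

**(M) Responses.** Annotator types $\theta_i$ are i.i.d. with law $P$. Given all types, the potential labels $Y_{ij}\in\{0,1\}$ are independent with means $p(w_j,\theta_i)$, where $p$ is an arbitrary measurable function with values in $[0,1]$.

Define
$$
\mu(w):=\int p(w,\theta)\,dP(\theta),\qquad R(w,w'):=\int p(w,\theta)p(w',\theta)\,dP(\theta),
$$
and $\mu_j:=\mu(w_j)$. For $j\ne k$ we have $R(w_j,w_k)=\mu_j\mu_k+\tau_{jk}$, where $\tau_{jk}$ is the covariance that makes reuse costly in Jiang's variance formula.

A *population* is a triple $\mathsf M=(Q,P,p)$, where $Q$ is a distribution of document types. Coverage statements hold for each fixed corpus. Limits "under $\mathsf M$" refer to a corpus drawn i.i.d. from $Q$. We write $\|\cdot\|$ for the norm of $L^2(Q)$.

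## 2.2 The target

Let $a_j=a(w_j)\in[0,1]$ be observed weights, such as subcorpus indicators. The target and its population counterpart are the measures
$$
F_J:=\frac1J\sum_{j=1}^J a_j\delta_{\mu_j},\qquad F(E):=\int a\,\mathbf 1\{\mu\in E\}\,dQ .
$$
They determine every weighted average of a function of $\mu_j$. Signed weights can be split into positive and negative parts.

We use the distance
$$
d(F,F'):=\sup\Big\{\int\varphi\,d(F-F'):\ |\varphi|\le1,\ \varphi\text{ is 1-Lipschitz}\Big\}.
$$
For probability measures on $[0,1]$ it is the Wasserstein distance. It is at most $|(F-F')[0,1]|+\int_0^1|(F-F')(x,1]|\,dx$. Hence, under any population,
$$
\mathbb E\,d(F_J,F)\le J^{-1/2}. \tag{2.1}
$$

Fix $\alpha\in(0,1/2)$. A confidence set $\mathcal C$ is *valid* if $\Pr(F_J\in\mathcal C)\ge1-\alpha$ for every $P$, every $p$, and every fixed corpus. It *shrinks* under $\mathsf M$ if $\sup_{\tilde F\in\mathcal C}d(\tilde F,F_J)\xrightarrow{p}0$. A shrinking set gives shrinking intervals for the share above any cutoff that is not an atom of $F$.

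## 2.3 Complete populations

Define $T:L^2(P)\to L^2(Q)$ by $Tb(w):=\int p(w,\theta)b(\theta)\,dP(\theta)$. The operator $TT^*$ has kernel $R(w,w')$, and we also denote it by $R$. Then $0\le R\le I$, and the ranges of $R$ and $T$ have the same closure.

**(C) Completeness.** For every $k\ge1$, $\mu^k$ belongs to the closure of the range of $T$.

In words, each power of the mean judgment can be approximated by a signed weighted average of individual annotators' response probabilities. The weights need not be known or computable from observed characteristics. The usual completeness condition, injectivity of $T^*$, implies **(C)**.

**Proposition 1** (Complete populations). *Condition **(C)** holds in each of the following cases.*

*(a) There are finitely many document types, and the functions $p(w,\cdot)$ are linearly independent in $L^2(P)$.*

*(b) Annotators use thresholds: $p(w,\theta)=\mathbf 1\{\theta\le\mu(w)\}$ with $\theta$ uniform on $[0,1]$.*

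*(c) $p(w,\theta)=\Lambda\{\gamma(w)+\beta_0+z(w)^\top\beta_1\}$, where $\Lambda$ is the logistic or normal distribution function, $z$ is bounded, and the support of $\theta=(\beta_0,\beta_1)$ has nonempty interior. Without slopes, it suffices that the support of $\beta_0$ has a finite accumulation point.*

Cases (b) and (c) allow any distribution of document effects. None of our procedures uses these functional forms.

# 3 Annotation design

## 3.1 Sampling and allocation

An *allocation* is a simple bipartite graph $\mathcal A$ between $N\le J$ document positions and a set of annotators.

**(D1) Sampling.** The positions are filled by sampling documents uniformly without replacement. The sample, the graph, and the annotators' types and response shocks are independent.

**(D2) Uniform allocation.** The graph is uniform among those in which every position has degree $m$ and every annotator has degree $K$, except for at most one with smaller degree.

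This is Jiang's design with equal inclusion probabilities and common depth, conditional on the sample size. The budget is $B=mN$. We maintain **(M)** and **(D1)** throughout and invoke **(D2)** where needed. Limits are taken as $N\to\infty$ with $m$ and $K$ fixed, and with no further restriction on $J$.

The data are the graph, the labels on its edges, and the weights. Our procedures do not use the text, which by itself does not restrict $p$.

## 3.2 Chains

Index functions by finite binary words. Let $u_\varnothing:=1$ and
$$
u_{bs}:=R(\mu^b u_s),\qquad b\in\{0,1\}.
$$
For words $s,t$ and $r\in\{0,1,2\}$, define the *chain moment*
$$
G_r(s,t):=\int a\,\mu^r u_su_t\,dQ. \tag{3.1}
$$

The corresponding *chain* is a tree with $\ell:=1+|s|+|t|$ documents. It has a central document with $r$ private annotators and two arms, one for each word. The arm for $s=b_1\cdots b_n$ is a path of $n$ further documents. Each of them shares one annotator with its predecessor, and the $i$th has $b_i$ private annotators. "Private" means used only once within the chain. Annotators thus have degree at most two, the center has degree at most $r+2$, and all other documents have degree at most three.

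Consider a copy of this chain in $\mathcal A$. Let $Z$ be the product of its labels, multiplied by the weight of the center. Given the document types, each shared annotator contributes a factor $R$ to the mean of $Z$, and each private annotator contributes a factor $\mu$. Integrating over independent types gives (3.1).

Using only the graph, choose a maximal family of vertex-disjoint copies, and let $n_{rst}$ be its size. Let $\widehat G_r(s,t)$ be the average of $Z$ over this family, or zero if the family is empty. Under any population the copies are i.i.d. given $\mathcal A$, so
$$
\mathbb E\big[\{\widehat G_r(s,t)-G_r(s,t)\}^2\mid\mathcal A\big]\le 1/\max(n_{rst},1). \tag{3.2}
$$

**Lemma 1** (Cycles and chains). *Suppose **(D2)** holds.*

*(a) There is a constant $C$ such that, for all large $N$ and all $l\ge2$, the expected number of cycles with $2l$ edges is at most $C(e^2mK)^l$.*

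*(b) If $K\ge2$, then for each chain with document degrees at most $m$ there is $c>0$ such that $\Pr(n_{rst}\ge cN)\to1$.*

# 4 Estimation and inference

## 4.1 Consistent estimation with three labels

For a finitely supported coefficient vector $v$ indexed by words, write $u_v:=\sum_sv_su_s$. Let $v_0$ be the unit vector at the empty word, so that $u_{v_0}=1$. Define
$$
\Pi_L:=I-(I-R)^L,\qquad f_{0,L}:=1,\qquad f_{k,L}:=\Pi_L(\mu f_{k-1,L}).
$$
The operator $\Pi_L$ is the one underlying the iteration of Landweber (1951).

**Lemma 2** (Replacing depth by length). *There are coefficient vectors $v_{k,L}$, not depending on the population, with $v_{0,L}=v_0$ and $f_{k,L}=u_{v_{k,L}}$. Under **(C)**, $\|f_{k,L}-\mu^k\|\to0$ as $L\to\infty$ for every $k$.*

*Proof.* The operator $\Pi_L$ is a polynomial in $R$ without constant term, and $R^i(\mu u_s)=u_{0^{i-1}1s}$ for $i\ge1$. The first claim follows by induction on $k$.

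By the spectral theorem, $\Pi_L$ is a contraction that converges strongly to the projection onto the closed range of $R$. Since $|\mu|\le1$,
$$
\|f_{k,L}-\mu^k\|\le\|f_{k-1,L}-\mu^{k-1}\|+\|(I-\Pi_L)\mu^k\| .
$$
The last term tends to zero under **(C)**, and a second induction completes the proof. □

Every moment of $F$ is therefore a limit of known linear combinations of the numbers $G_0(s,\varnothing)$. Their chains have document degree at most three.

Moments in turn control $d$. If $|\varphi|\le1$ is 1-Lipschitz, its Bernstein polynomial of degree $k$ is within $1/(2\sqrt k)$ of $\varphi$, and the absolute values of its coefficients sum to at most $3^k$. For measures of mass at most one, this gives
$$
d(\tilde F,F)\le k^{-1/2}+3^k\max_{0\le i\le k}\Big|\int x^i\,d(\tilde F-F)\Big|. \tag{4.1}
$$

**Theorem 1** (Consistency). *Suppose **(D2)** holds with $m\ge3$ and $K\ge2$. There is an estimator $\widehat F$ such that $d(\widehat F,F_J)\xrightarrow{p}0$ under every population satisfying **(C)**.*

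*Proof.* Let $\widehat M_{k,L}:=\sum_s(v_{k,L})_s\widehat G_0(s,\varnothing)$. Neither the coefficients nor the law of the graph depend on the population. By (3.2) and Lemma 1, for each $L$,
$$
e_N(L):=\sup_{\mathsf M}\ \mathbb E\max_{k\le L}\Big|\widehat M_{k,L}-\int af_{k,L}\,dQ\Big|\longrightarrow0 .
$$
Choose $L_N\to\infty$ so slowly that $e_N(L_N)\to0$. By Lemma 2, $\widehat M_{k,L_N}\xrightarrow{p}\int x^kdF$ for each $k$.

Let $\widehat F$ minimize, to within $1/N$ and over measures of mass at most one,
$$
\sum_{k\le L_N}2^{-k}\min\Big\{1,\Big|\int x^kd\tilde F-\widehat M_{k,L_N}\Big|\Big\}.
$$
This criterion tends to zero in probability at $F$, and hence at $\widehat F$. So every moment of $\widehat F$ converges to that of $F$. Apply (4.1) and (2.1). □

## 4.2 Valid inference with four labels

Theorem 1 gives no warning when completeness fails. Nor can completeness simply be tested, because complete populations are dense (compare Canay et al., 2013). What can be measured is the error made at each step of Lemma 2. The squared error $\int a(\mu f_{k-1,L}-f_{k,L})^2dQ$ is a linear combination of $G_0$, $G_1$ and $G_2$, and $G_2$ requires one more label at the center of the chain.

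To use this, observe that the chain moments are the first three moments of the matrix-valued measure
$$
\Sigma^Q_{st}(E):=\int a\,u_su_t\,\mathbf 1\{\mu\in E\}\,dQ .
$$
Each matrix $\Sigma^Q(E)$ is positive semidefinite, and $\Sigma^Q_{\varnothing\varnothing}=F$.

Restrict attention to words of length at most $\log N$. Define
$$
\rho_{rst}^2:=\frac{3\cdot4^{\ell}}{\alpha}\Big(\frac1{n_{rst}}+\frac{2\ell^2}{J}\Big),
$$
with $\rho_{rst}=\infty$ if $n_{rst}=0$. Call a positive semidefinite matrix measure $\Sigma$ on $[0,1]$ *feasible* if $\Sigma_{\varnothing\varnothing}[0,1]\le1$ and
$$
\Big|\int x^r\,d\Sigma_{st}-\widehat G_r(s,t)\Big|\le\rho_{rst}\qquad\text{for all }r\in\{0,1,2\}\text{ and all }s,t. \tag{4.2}
$$
Our confidence set is the convex set
$$
\mathcal C_N:=\{\Sigma_{\varnothing\varnothing}:\Sigma\text{ is feasible}\}.
$$

The next lemma explains how three moments of $\Sigma$ can control all moments of one of its entries. It is an approximate form of the flatness idea of Curto and Fialkow (1996). For bounded vector-valued functions $g,g'$ on $[0,1]$, let
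$$
\langle g,g'\rangle_\Sigma:=\sum_{s,t}\int g_sg'_t\,d\Sigma_{st}.
$$
This is a semi-inner product. For scalar functions with $|\varphi|\le|\psi|$, it satisfies $\|\varphi g\|_\Sigma\le\|\psi g\|_\Sigma$. We regard coefficient vectors as constant functions.

**Lemma 3** (Residual bound). *If $\Sigma$ is feasible, then for any coefficient vectors $v_1,\dots,v_k$,*
$$
\Big|\int x^k\,d\Sigma_{\varnothing\varnothing}-\langle v_0,v_k\rangle_\Sigma\Big|\le\sum_{i=1}^k\|xv_{i-1}-v_i\|_\Sigma . \tag{4.3}
$$
*The inner product on the left and the norms on the right depend only on the moments of $\Sigma$ of order at most two.*

*Proof.* We have $x^kv_0-v_k=\sum_{i=1}^kx^{k-i}(xv_{i-1}-v_i)$. Take the inner product with $v_0$, and use $\|v_0\|_\Sigma\le1$ and $|x|\le1$. Expanding the squared norms gives the last claim. □

**Theorem 2** (Valid and shrinking confidence sets).

*(a) For every allocation and every $N\le J$, the set $\mathcal C_N$ is valid.*

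*(b) If **(D2)** holds with $m\ge4$ and $K\ge2$, then $\mathcal C_N$ shrinks under every population satisfying **(C)**.*

*Proof.* (a) Fix the corpus, let $Q_J$ be its empirical distribution, and compute chain moments under $Q_J$. Condition on $\mathcal A$, fix $(r,s,t)$, and write $G=G_r(s,t)$.

Two disjoint copies use different annotators. Given their documents, $Z_1$ and $Z_2$ are therefore independent, with means $\psi_1,\psi_2\in[0,1]$ given by the product formula of Section 3.2. If the $2\ell$ documents were drawn with replacement, $(\psi_1-G)(\psi_2-G)$ would have mean zero. This product ranges over an interval of length at most one, and the two sampling schemes differ by at most $2\ell^2/J$ in total variation. Hence
$$
\mathbb E\big[\{\widehat G_r(s,t)-G\}^2\mid\mathcal A\big]\le\frac1{n_{rst}}+\frac{2\ell^2}{J}.
$$
By Chebyshev's inequality, $\Sigma^{Q_J}$ violates a given constraint in (4.2) with probability at most $\alpha4^{-\ell}/3$. Since $\sum_{s,t}4^{-\ell}\le1$, it is feasible with probability at least $1-\alpha$. Its $(\varnothing,\varnothing)$ entry is $F_J$.

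(b) Chain moments are now computed under $Q$. By Lemma 1 and (3.2), for each fixed $(r,s,t)$,
$$
\sup_{\Sigma\text{ feasible}}\Big|\int x^r\,d\Sigma_{st}-G_r(s,t)\Big|=O_p(N^{-1/2}). \tag{4.4}
$$
Fix $k$ and $L$, and apply Lemma 3 with $v_i=v_{i,L}$. Only finitely many chain moments are involved. By (4.4), uniformly over feasible $\Sigma$, the terms in (4.3) converge to their values under $\Sigma^Q$. Since $0\le a\le1$,
$$
\sup_{\tilde F\in\mathcal C_N}\Big|\int x^kd(\tilde F-F)\Big|\le\|f_{k,L}-\mu^k\|+\sum_{i=1}^k\|\mu f_{i-1,L}-f_{i,L}\|+o_p(1).
$$
By Lemma 2, the deterministic terms tend to zero as $L\to\infty$. Each moment therefore converges uniformly over $\mathcal C_N$, and (4.1) and (2.1) finish the proof. □

Coverage uses no assumption on $p$. Completeness affects only the size of the set, which the researcher observes.

## 4.3 Populations of finite rank

The set adapts to simple populations without being told that they are simple.

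**Theorem 3** (Rates under finite rank). *Suppose **(D2)** holds with $m\ge4$ and $K\ge2$, the population satisfies **(C)**, and $T$ has finite rank. Then $\mu$ takes finitely many values, and*
$$
\sup_{\tilde F\in\mathcal C_N}d(\tilde F,F_J)=O_p(B^{-1/4}).
$$
*If $\varphi$ is bounded, measurable, and twice continuously differentiable near each of these values, then*
$$
\sup_{\tilde F\in\mathcal C_N}\Big|\int\varphi\,d(\tilde F-F_J)\Big|=O_p(B^{-1/2}).
$$

The second conclusion covers the majority share when no type has $\mu=1/2$. The number of types is arbitrary and unknown. With fresh annotators, the required depth grows with that number.

# 5 Choosing annotation depths and workloads

From now on $a\equiv1$. Call two populations *equivalent* for a design if they generate the same distribution of the data for every $N$. To perturb a population we need its response probabilities to leave some room.

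**(I) Interiority.** For some $\kappa<\infty$ and all $w,w',\theta$,
$$
|p(w,\theta)-p(w',\theta)|\le\kappa\min\{p(w,\theta),1-p(w,\theta)\}.
$$

This holds when $p$ is bounded away from zero and one. It also holds in the logit model without slopes when $\gamma$ is bounded.

**Theorem 4** (Failure of identification). *Consider any allocation with at most $m$ labels per document. In each of the following cases, $\mathsf M$ is equivalent to a population with a different $F$.*

*(a) $m\le3$, $\mathsf M$ satisfies **(I)**, and $\mu$ is not almost surely constant.*

*(b) $m\le2$, and $\mathsf M$ is as in (a) and satisfies **(C)**. The other population can then be chosen to satisfy **(C)**.*

*(c) $F$ has infinite support, and either $K=1$ or $T$ has finite rank. The other population satisfies **(C)** if $\mathsf M$ does.*

*In each case there is $c>0$ such that every confidence set with coverage at least $1-\alpha$ under all complete populations satisfies $\liminf\Pr_{\mathsf M}(\operatorname{diam}\mathcal C\ge c)\ge1-2\alpha$.*

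Part (a) does not contradict Theorem 1. The rival population is not complete, but it can be approximated by complete ones. Combining the positive and negative results gives the exact requirements.

**Corollary 1** (Exact thresholds). *Suppose **(D2)** holds.*

*(a) Some estimator is consistent under every complete population if and only if $m\ge3$ and $K\ge2$.*

*(b) Some valid confidence set shrinks under every complete population if and only if $m\ge4$ and $K\ge2$. This remains true if coverage is required only under complete populations.*

*Proof.* Sufficiency is Theorems 1 and 2. For necessity, apply Theorem 4 to the logit model without slopes, with $\gamma$ uniform on $[-1,1]$ and $\beta_0$ normal. It satisfies **(C)** and **(I)**, and $F$ has infinite support. □

In random-intercept models, completeness is also necessary.

**Corollary 2** (Random intercepts). *Let $p=\Lambda(\gamma+\beta_0)$ be a logit or probit model in which $\beta_0$ is bounded and $\gamma$ has infinite support. If $\beta_0$ has infinite support, $\mathcal C_N$ shrinks under **(D2)** with $m=4$ and $K=2$. Otherwise no valid set shrinks at any fixed depth, under any allocation.*

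*Proof.* A bounded infinite support has an accumulation point, so Proposition 1 and Theorem 2 apply. If the support is finite, $T$ has finite rank. Since $\mu$ is strictly increasing in $\gamma$, Theorem 4(c) applies. □

The next result shows that the first rate in Theorem 3 is optimal when labels are noisy. It also shows that identification at fixed depth need not bring polynomial rates.

**Proposition 2** (Lower bounds on rates). *Consider any allocation of fixed depth and any valid confidence set.*

*(a) Suppose $F$ has finite support and $\iint p(1-p)\,dP\,dQ>0$. For every $\epsilon>0$ there is $c>0$ such that $\liminf\Pr(\operatorname{diam}\mathcal C\ge cB^{-1/4})\ge1-2\alpha-\epsilon$.*

*(b) In the logit model without slopes, suppose $\gamma$ has a density bounded away from zero on $[-1,1]$. There is $c>0$ such that $\liminf\Pr(\operatorname{diam}\mathcal C\ge c/\log B)\ge1-2\alpha$.*

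# 6 Choosing the allocation

Jiang motivates uniform allocation by the ex ante symmetry of annotators. For distributional targets, matchings with the same degrees can nevertheless differ in what they reveal.

Consider a population with two camps. A document has type $w=(x,\sigma)$ and an annotator has type $\theta=(\omega,\sigma')$. The four components are independent, $x$ is uniform on $[1/4,3/4]$, $\omega$ is uniform on $[0,1]$, and $\sigma,\sigma'$ are symmetric signs. For $0\le\delta\le1/4$, let $\mathsf M_\delta$ have
$$
p(w,\theta)=x+\delta\sigma\sigma'\mathbf 1\{\omega\le x\}.
$$
Annotators who notice a document's slant respond to it according to their camp. Here $\mu=x$. Condition **(C)** fails, because every function in the range of $T$ has the form $cx+\sigma g(x)$.

The *ring allocation* places the positions on $\mathbb Z_N$. Two annotators label each pair $\{i,i+1\}$, and one further annotator labels each pair $\{i,i+\lfloor N/2\rfloor\}$. It has $m=6$ and $K=2$. Let $T_2:L^2(P\otimes P)\to L^2(Q)$ be the operator with kernel $p(w,\theta_1)p(w,\theta_2)$.

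**Theorem 5** (The matching matters).

*(a) Under the ring allocation, there is a valid confidence set that shrinks whenever all $\mu^k$, $k\ge1$, lie in the closed range of $T_2$. This includes $\mathsf M_\delta$ for every $\delta\in(0,1/4]$.*

*(b) Suppose **(D2)** holds with any fixed $m$ and $K$, and let $\epsilon>0$. There are $\delta_0,c>0$ such that, for $\delta\le\delta_0$, every valid confidence set satisfies $\liminf\Pr_{\mathsf M_\delta}(\operatorname{diam}\mathcal C\ge c)\ge1-2\alpha-\epsilon$.*

The signs cancel along any tree, so only cycles carry information about them. Uniform allocation has few short cycles, whereas the ring has one between every pair of neighbors.

# 7 Conclusion

The covariance that makes reuse costly for a corpus mean can identify the entire distribution of mean judgments. Over complete populations, three labels per document and two documents per annotator are necessary and sufficient for consistent estimation. A fourth label lets the data certify the answer.

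Our procedures establish what is attainable and are not tuned for practice. The radii in (4.2) are conservative, and machine predictions are not used. For continuous populations we prove convergence and, in the logit model, a logarithmic lower bound, but no matching upper bound.

# Appendix

## A Complete populations and the allocation graph

*Proof of Proposition 1.* In (a), $T^*$ is injective. In (b), $T(k\theta^{k-1})=\mu^k$.

For (c), let $f$ be orthogonal to the range of $T$. The continuous function
$$
\Psi(\beta_0,\beta_1):=\int f\,\Lambda(\gamma+\beta_0+z^\top\beta_1)\,dQ
$$
vanishes on the support of $P$. Both links are bounded and analytic in a horizontal strip, so $\Psi$ is analytic in $\beta_0$. It therefore vanishes for all real $\beta_0$ and all $\beta_1$ in some nonempty open set.

Differentiate in $\beta_0$ and take Fourier transforms. The transform of $\Lambda'$ has no zeros, so
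$$
\int f\,e^{i\lambda(\gamma+z^\top\beta_1)}\,dQ=0
$$
for all real $\lambda$ and those $\beta_1$. Because $z$ is bounded, the left side is entire in $\beta_1$ and hence vanishes for all $\beta_1$. By continuity, the Fourier transform of the image of $f\,dQ$ under $(\gamma,z)$ is identically zero. Thus $f$ is orthogonal to every bounded function of $(\gamma,z)$, including $\mu^k$.

Without slopes the same argument applies, since an accumulation point of zeros already forces $\Psi\equiv0$. □

*Proof of Lemma 1.* (a) Match the $B$ document slots uniformly to the $B$ annotator slots. Conditional on being simple, the resulting graph has the law in **(D2)**. For bounded degrees $m_j$ and $k_i$, the probability of simplicity is
$$
\exp\Big\{-\frac{\sum_jm_j(m_j-1)\sum_ik_i(k_i-1)}{2B^2}+o(1)\Big\}
$$
(McKay, 1984), which is bounded away from zero.

A cycle with $2l$ edges is specified by $l$ ordered pairs of slots at documents and $l$ ordered pairs at annotators. There are at most $(Bm)^l(BK)^l$ such choices. Each occurs with probability $1/\{B(B-1)\cdots(B-2l+1)\}\le(e/B)^{2l}$.

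(b) Let $D$ be the number of vertices of the chain. Call a position good if the ball of radius $D$ around it contains no cycle and no annotator of degree below $K$. A ball containing a cycle contains one of length at most $2D+1$, and each vertex lies in boundedly many balls. By (a), all but $O_p(1)$ positions are good.

The chain embeds in each good ball, by growing it from the center. Each ball meets boundedly many others, so with probability tending to one there are $c'N$ disjoint copies for some $c'>0$. Each of them meets a member of any maximal family, and each member meets at most $D$ of them. Take $c=c'/D$. □

## B Proof of Theorem 3

The powers of $\mu$ lie in a finite-dimensional space, so $\mu$ satisfies a nontrivial polynomial equation and takes finitely many values $x_1,\dots,x_n$.

Choose a polynomial $q$ with $q(0)=0$ that equals one at the nonzero eigenvalues of $R$. Then $q(R)$ is the projection onto the range of $T$, and $\mu^k=q(R)(\mu\cdot\mu^{k-1})$. As in Lemma 2, there are coefficient vectors $v_k$ with $u_{v_k}=\mu^k$. Extend the map $x^k\mapsto v_k$ linearly, and let $e_i$ be the image of the $i$th Lagrange polynomial for these nodes. Then
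$$
\sum_ie_i=v_0,\qquad u_{e_i}=\mathbf 1\{\mu=x_i\}\quad Q\text{-a.s.}
$$

Let $\epsilon_N=O_p(N^{-1/2})$ be the largest of the errors (4.4) over $r$ and the finitely many words involved. Constants below are uniform over feasible $\Sigma$. The quantity $\|(x-x_i)e_i\|_\Sigma^2$ is linear in the moments of order at most two, and it vanishes under $\Sigma^Q$. Hence
$$
\|(x-x_i)e_i\|_\Sigma^2\le C\epsilon_N. \tag{B.1}
$$

For 1-Lipschitz $\varphi$ with $|\varphi|\le1$,
$$
\int\varphi\,d\Sigma_{\varnothing\varnothing}=\sum_i\varphi(x_i)\langle v_0,e_i\rangle_\Sigma+\sum_i\big\langle v_0,\{\varphi-\varphi(x_i)\}e_i\big\rangle_\Sigma .
$$
The first sum is $\int\varphi\,dF+O(\epsilon_N)$. The second is $O(\sqrt{\epsilon_N})$ by (B.1). With (2.1), this proves the first rate.

For the second rate, write
$$
\varphi=\lambda_{ik}+(x-x_i)(x-x_k)g_{ik},
$$
where $\lambda_{ik}$ is the affine interpolant of $\varphi$ at $x_i$ and $x_k$, or the tangent if $i=k$. The assumptions on $\varphi$ allow $g_{ik}$ to be taken bounded. By (B.1) and Cauchy–Schwarz,
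$$
\langle e_i,\varphi e_k\rangle_\Sigma=\langle e_i,\lambda_{ik}e_k\rangle_\Sigma+O(\epsilon_N)=\langle e_i,\lambda_{ik}e_k\rangle_{\Sigma^Q}+O(\epsilon_N).
$$
Under $\Sigma^Q$ the remainder term is zero, so the last inner product equals $\langle e_i,\varphi e_k\rangle_{\Sigma^Q}$. Sum over $i$ and $k$, and use $\int\varphi\,d(F_J-F)=O_p(J^{-1/2})$. □

## C Proofs for Section 5

**Lemma 4** (Two populations). *Suppose the depth is fixed and $\mathcal C$ has coverage at least $1-\alpha$ under every complete population. Let $\mathsf M$ and $\mathsf M'_N$ be arbitrary populations whose data laws differ by $\tau_N$ in total variation. Let $d_N:=d(F,F'_N)$, and suppose $\sqrt N\,d_N\to\infty$. Then*
$$
\Pr\nolimits_{\mathsf M}(\operatorname{diam}\mathcal C\ge d_N/2)\ge1-2\alpha-\tau_N-o(1).
$$

*Proof.* Let $\iota$ be a Borel injection of the document types into $[1/2,1]$. Modify either population by making an annotator, with probability $N^{-2}$, respond $\mathbf 1\{\omega\le\iota(w)\}$ with $\omega$ uniform on $[0,1]$. The new $T^*$ is injective, because $\int f\,\mathbf 1\{\iota\ge\omega\}\,dQ=0$ for almost all $\omega$ implies $f=0$. The modified population is therefore complete.

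The modification changes $\mu$ by at most $N^{-2}$ and the data law by at most $B/N^2$. By coverage and (2.1), under each of the original populations $\mathcal C$ comes within $d_N/4$ of that population's $F$ with probability at least $1-\alpha-o(1)$. Under $\mathsf M$, both events hold together with probability at least $1-2\alpha-\tau_N-o(1)$. □

*Proof of Theorem 4.* Given the graph and the annotator types, the label vectors of different documents are independent. Their laws are determined by
$$
\int\prod_{i=1}^kp(w,\theta_i)\,dQ(w),\qquad k\le m. \tag{C.1}
$$
Two populations with the same $P$ and almost everywhere the same values of (C.1) are therefore equivalent. Lemma 4 gives the last claim of the theorem once we construct the rival populations.

(a) Let the new document type be $(w_1,w_2,\zeta)$. Here $w_1,w_2$ are independent draws from $Q$, and $\zeta$ is independent and equal to $\sqrt{1\pm\epsilon}$ with equal probabilities. Write $p_i=p(w_i,\theta)$ and set
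$$
p':=\frac{p_1+p_2}2+\zeta\,\frac{p_1-p_2}2 .
$$
Since $p'=p_1+(\zeta-1)(p_1-p_2)/2$, **(I)** gives $p'\in[0,1]$ for small $\epsilon>0$. The choice $\zeta\equiv1$ would reproduce $\mathsf M$.

Expand a product of at most three such factors. Terms of odd degree in $\zeta$ have mean zero, by exchanging $w_1$ and $w_2$. The other terms involve $\zeta$ only through $\mathbb E\zeta^2=1$. Thus (C.1) is unchanged. The same expansion with four factors gives
$$
\mathbb E(\mu')^4-\mathbb E\mu^4=\epsilon^2\,\mathbb E\Big[\Big(\frac{\mu(w_1)-\mu(w_2)}2\Big)^4\Big]>0 .
$$

(b) Expectations and inner products without a prime refer to $Q$. Let $f:=\mu-\mathbb E\mu$, $\xi:=\sqrt{1+\epsilon f}$, and $dQ':=\xi^2dQ$. The reflection
$$
Og:=g-\frac{\langle g,1+\xi\rangle}{1+\langle1,\xi\rangle}(1+\xi)
$$
sends $1$ to $-\xi$, and so maps $1^\perp$ isometrically onto $\xi^\perp$. Consequently
$$
Ug:=\mathbb Eg+\xi^{-1}O(g-\mathbb Eg)
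$$
is a unitary map from $L^2(Q)$ onto $L^2(Q')$ with $U1=1$. Set $p'(\cdot,\theta):=Up(\cdot,\theta)$.

Because $\sup|\xi-1|=O(\epsilon)$, we have $\sup|Ug-g|\le C\epsilon\sup|g-\mathbb Eg|$. For $g=p(\cdot,\theta)$, **(I)** bounds the last supremum by $2\kappa\min\{p(w,\theta),1-p(w,\theta)\}$ for every $w$. Hence $p'\in[0,1]$ for small $\epsilon>0$. Unitarity and $U1=1$ preserve (C.1) for $k\le2$.

We next check completeness. By **(I)**, $\mu(w)\ge\mu(w')/(1+\kappa)$, so $\mu$ is bounded away from zero. Its positive powers therefore span a dense subspace of the square-integrable functions of $\mu$, and by **(C)** all these functions lie in the closed range of $T$. The map $U$ sends this space of functions onto itself. Since $T'=UT$ and $\mu'=U\mu$ is a function of $\mu$, the new population satisfies **(C)**.

Finally, $\xi Uf=Of=f-\tfrac\epsilon2\mathbb Ef^2+O(\epsilon^2)$. The new third central moment is
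$$
\mathbb E\big[\xi^{-1}(Of)^3\big]=\mathbb Ef^3-\frac\epsilon2\big\{3(\mathbb Ef^2)^2+\mathbb Ef^4\big\}+O(\epsilon^2),
$$
which differs from $\mathbb Ef^3$ for small $\epsilon>0$.

(c) If $K=1$, the data law depends only on the integrals of $1,\mu,\dots,\mu^m$. Let $V$ be their span. If $T$ has finite rank, then for almost every $\theta$ the function $p(\cdot,\theta)$ lies in its range, a finite-dimensional space of bounded functions. In that case let $V$ be the span of $1$ and all products of at most $m$ such functions.

In both cases $V$ is finite-dimensional. Because $F$ has infinite support, some polynomial $g(\mu)$ is nonzero in $L^2(Q)$ and orthogonal to $V$. For small $\epsilon>0$, replacing $Q$ by $\{1+\epsilon g(\mu)\}Q$ changes $F$ and leaves the data law unchanged. It replaces the norm by an equivalent one, and so preserves **(C)**. □

*Proof of Proposition 2.* (a) Give each document an independent symmetric sign $\sigma$ and let $p':=p+\eta\sigma p(1-p)$, with $0<\eta\le1$. Condition on the graph, the original document types, and the annotator types. The likelihood ratio for one document is
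$$
\mathbb E_\sigma\prod_i\{1+\eta\sigma(Y_{ij}-p(w_j,\theta_i))\},
$$
which is within $2^m\eta^2$ of one. The chi-square divergence between the data laws is thus at most $(1+4^m\eta^4)^N-1$. Taking $\eta=c'N^{-1/4}$ with small $c'$ makes their total variation distance at most $\epsilon$.

Using the distance to the support of $F$ as a test function gives $d(F,F')\ge\eta\iint p(1-p)\,dP\,dQ$ for small $\eta$. Apply Lemma 4.

(b) Add $c_0\sin\{(k+1)\arccos\gamma\}$ to the density of $\gamma$ on $[-1,1]$, for a small fixed $c_0\in(0,1/2]$. This perturbation is orthogonal to all polynomials of degree below $k$.

Given the annotator types, the probability of any label vector for a document is analytic in $\gamma$ and bounded by one on $|\operatorname{Im}\gamma|\le\pi/2$. A function that is analytic and bounded by one in the Bernstein ellipse with parameter 2 is within $2^{2-k}$ of a polynomial of degree below $k$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2). The data laws therefore differ by at most $N2^{m+2-k}$. This tends to zero for $k=\lceil2\log_2N\rceil$.

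At $\gamma=\cos\phi$, the two distribution functions of $\gamma$ differ by
$$
c_0\int_\phi^\pi\sin\{(k+1)\psi\}\sin\psi\,d\psi=\frac{c_0}k\cos\{(k+1)\phi\}\sin\phi+O(k^{-2}).
$$
The mean $\mu$ is increasing in $\gamma$, with derivative bounded away from zero on $[-1,1]$. The distance $d(F,F')$ is the $L^1$ distance between the distribution functions of $\mu$, and so is at least $c'/k$. Apply Lemma 4. □

## D Proof of Theorem 5

(a) Replace each shared annotator in a chain by two annotators who both label the same two documents. A link now contributes $R(w,w')^2$, which is the kernel of the positive semidefinite contraction $T_2T_2^*$. Define $u_s$, $G_r$ and $\mathcal C_N$ using this operator and these doubled chains.

For large $N$, the long-range annotators attached to positions $1,\dots,\lfloor N/3\rfloor$ are all distinct. They supply two private labels to each of these positions. Every block of $\ell$ consecutive positions in this arc thus carries any doubled chain with $\ell$ documents, and disjoint blocks give disjoint copies. Hence $n_{rst}\ge cN$ for each fixed chain. The proofs of Lemma 2 and Theorem 2 now apply with $T_2$ in place of $T$.

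In $\mathsf M_\delta$, for $k\ge2$,
$$
T_2\big\{\sigma_1'\sigma_2'(k-1)\omega_1^{k-2}\big\}=(\delta\sigma x^{k-1})(\delta\sigma x)=\delta^2x^k .
$$
On $[1/4,3/4]$, the function $x$ is a uniform limit of linear combinations of these powers. So the range condition holds for every $\delta>0$.

(b) We compare $\mathsf M_\delta$ with $\mathsf M_0$ by a second-moment calculation of the kind used by Mossel et al. (2015). Condition on the graph and on all $x_j$ and $\omega_i$, which have the same law under both populations. For an edge $e=(j,i)$, put
$$
\chi_e:=\delta\,\mathbf 1\{\omega_i\le x_j\}\frac{Y_{ij}-x_j}{x_j(1-x_j)} .
$$
Under $\mathsf M_0$ these variables are independent and centered, with variance at most $\lambda:=6\delta^2$. The likelihood ratio is
$$
\mathcal L=\mathbb E_{\sigma,\sigma'}\prod_{e=(j,i)}(1+\sigma_j\sigma'_i\chi_e)=\sum_{H}\ \prod_{e\in H}\chi_e ,
$$
where $H$ runs over the edge sets in which every degree is even. Each such set is an edge-disjoint union of cycles. Orthogonality of the summands gives
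$$
\mathbb E_0\mathcal L^2\le\sum_H\lambda^{|H|}\le e^S,\qquad S:=\sum_{\text{cycles }\Gamma}\lambda^{|\Gamma|}.
$$

The conditional total variation distance is at most $\min\{1,\tfrac12\sqrt{e^S-1}\}\le\sqrt S$. By Lemma 1(a), for all large $N$,
$$
\mathbb ES\le C\sum_{l\ge2}(e^2mK\lambda^2)^l .
$$
For sufficiently small $\delta_0$, the data laws of $\mathsf M_\delta$ and $\mathsf M_0$ therefore differ by at most $\epsilon$ whenever $\delta\le\delta_0$.

The two populations have the same $F$. Under $\mathsf M_0$ the operator $T$ has rank one, so Theorem 4(c) supplies a population equivalent to $\mathsf M_0$ with a different $F$. Apply Lemma 4 to that population and $\mathsf M_\delta$. □
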